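\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Pm{\mathbb{P}_m}
\def\J{\mathcal{J}}
\def\cH{\mathcal{H}}
\def\Var{\mathrm{Var}}
\def\one{\mathbf{1}}
\def\eps{\epsilon}
\def\lam{\lambda}
\def\rem{\widehat{rem}}
\def\se{\widehat{se}}
\def\bu{\mathbf{u}}
\def\bxi{\boldsymbol{\xi}}

\title{Beyond the product rate: debiased inference with smooth high-dimensional outcome models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inference for a treatment coefficient or an average treatment effect when the outcome is fitted by a nonlinear model with $d$ parameters and the propensity has an arbitrary form. The usual bound on the bias of a debiased estimator is $\delta\sqrt{d/n}$, where $\delta$ is the error of the propensity weights. Calibrated weights give $d/n$, so that general theory stops at $d\asymp\sqrt n$ when the propensity cannot be learned. We show that this barrier comes from roughness of the model in its parameters. For nondegenerate models with H\"older smoothness $k>1$ in mean square, the minimax rate is
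$n^{-1/2}+\min\{\delta,\sqrt{d/n}\}\,(d/n)^{k/2}$.
With no knowledge of the propensity, root-$n$ inference is therefore possible up to $d\asymp n^{k/(k+1)}$, and in general no further. For procedures that evaluate the model at most $e^{d/10}$ times, the minimax rate is $n^{-1/2}+\delta(d/n)^{k/2}$. It is attained with one Jacobian and a bounded number of evaluations. We also determine how both rates depend on the signal strength and the approximation error. The laws of the covariates and of the errors are unknown throughout. For infinitely smooth models, the confidence intervals are valid whenever $d\le n^{1-\varepsilon}$ for some $\varepsilon>0$.
\end{abstract}

\section{Introduction}

\subsection{Background}
The debiased Lasso \cite{ZZ14,Van14,JM14} gives confidence intervals of length $n^{-1/2}$ for one coefficient of a sparse linear model when the effective dimension $s\log p$ is small compared with $\sqrt n$. If the design covariance is unknown, this requirement is necessary in the worst case \cite{CG17}. Li \cite{Li} pointed out that the worst case is produced by weak coefficients. That paper combines a correction score exactly orthogonal to the selected variables with a second fit of the Lasso, in order to remove the strong coefficients from the bias. Its message suggests that the size of a nuisance model is not by itself what limits inference. We ask what does limit it when the model is nonlinear.

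The general theory describes a model by its size alone. The bias of doubly robust and debiased machine learning estimators \cite{RRZ94,Chern18} is bounded by the product of the errors of the outcome fit and the propensity fit. This product is optimal if nothing but the two errors is known \cite{BKW23,JS24}. Weights that are balanced against the outcome class \cite{AIW18,HW21} can do without a good propensity fit. For black-box learners in the partially linear model, Gu, Yin, Cai and Fan \cite{GYCF26} and Gu \cite{Gu26} obtain optimal rates in which the stochastic error of the outcome learner enters through its square. For a model with $d$ parameters this square is $d/n$, and the barrier $d\ll\sqrt n$ remains.

Several methods go further under additional structure. Linear outcome models allow $d$ proportional to $n$ \cite{CJN18}. Higher-order influence functions \cite{Robins08} use a known linear basis that approximates the nuisance functions. Higher-order orthogonal moments use an accurate propensity model with non-Gaussian treatment noise \cite{MSZ18}, or a fully specified conditional likelihood \cite{BJW24}. The jackknife reaches $d\ll n^{2/3}$, up to logarithms, for certain $Z$-estimators \cite{Lin24}.

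The work closest to ours in technique concerns a known functional of smoothness $k$, evaluated at a $d$-dimensional Gaussian mean. There the minimax rate is $n^{-1/2}+(d/n)^{k/2}$ \cite{Nem00,KZ21}. Koltchinskii and Li \cite{KL23} treat more general models by inserting independent estimators in a Taylor expansion. They assume base estimators that are already accurate in every fixed direction. We use their decoupling idea. In nonlinear regression with an unknown design, however, suitable base estimators have to be constructed, and the functional itself is unknown. The optimal rate also turns out to be different: overlap is worth one more order of smoothness.

\subsection{The debiased approach}
We observe $n$ independent copies of $(x,z,y)$, where $x\in[-1,1]$ is a treatment and $z$ is a covariate in an arbitrary space. Suppose that
\begin{equation}\label{model}
y=F(x,z)+\eps,\qquad F(x,z)=f(z)+x\,\tau(z),\qquad \E[\eps\mid x,z]=0 .
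\end{equation}
The target is $\beta=\E\tau(z)$. If $x\in\{0,1\}$, then (\ref{model}) is no restriction, and $\beta$ is the average treatment effect under unconfoundedness. If $\tau$ is constant, then $\beta$ is the coefficient in a partially linear model.

Let $\cH$ be the space of functions $h(x,z)=h_0(z)+xh_1(z)$ with $h_0,h_1$ square integrable, and write $\dot h=h_1$. The weight
\[
\alpha(x,z)=\frac{x-\E[x\mid z]}{\Var(x\mid z)}
\quad\text{satisfies}\quad \E[\alpha h\mid z]=\dot h(z)\quad\text{for all }h\in\cH .
\]
For a binary treatment it is the signed inverse propensity weight. Given a fit $\tilde F\in\cH$ and a correction score $w\in\R^m$ on a block of $m$ observations, the debiased estimator is $\Pm[\dot{\tilde F}+w(y-\tilde F)]$, where $\Pm$ is the average over the block. Its error is exactly
\begin{equation}\label{basic}
\Pm[\tau-\beta+w\eps]+\Psi_w(F-\tilde F),\qquad\text{where}\quad \Psi_w(h)=\Pm[wh-\dot h].
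\end{equation}
We call $\Psi_w(h)$ the imbalance of $h$. The second term in (\ref{basic}) is the remaining bias.

\subsubsection{The remaining bias, curvature and signal strength}
Let $\{F_\theta:\theta\in\R^d\}\subset\cH$ be the outcome model. As motivation, suppose that $F=F_{\theta^*}$ and $\tilde F=F_{\theta^*+u}$, and expand
\[
\Psi_w(\tilde F-F)=\Psi_w(DF_{\theta^*}[u])+\tfrac12\Psi_w(D^2F_{\theta^*}[u,u])+\cdots .
\]
The product bound uses only $\|u\|\asymp\sqrt{d/n}$. If $u$ is centered with covariance of order $1/n$, the first term is in fact of order at most $n^{-1/2}$. The bias then comes from the later terms, which describe how the model bends.

This gives a geometric meaning to strong signals. Near a vector with $s$ nonzero entries, the set of $s$-sparse vectors is a linear space, up to a distance equal to the smallest of their absolute values. Near a matrix of rank $s$, the matrices of rank $s$ form a smooth manifold, on a scale given by the smallest nonzero singular value. In general we call the scale $\rho$ on which the model is smooth and nondegenerate the \emph{signal strength}. It is to be compared with the noise level $\sqrt{d/n}$.

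\subsection{Summary of contributions}
Let $r_n=\sqrt{d/n}$, and let the model have smoothness $k>1$ and signal strength $\rho$. Let $a$ be its approximation error, and let $\delta\le1$ be the error of a pilot estimate of $\alpha$. The case $\delta=1$ requires no such estimate.

\textbf{(a)} We prove in Theorem \ref{thm-minimax} that the minimax rate for $\beta$ is
\begin{equation}\label{rate}
\mathcal R_n=\frac1{\sqrt n}+\delta a+(\delta\wedge r_n)\,r_n\Big(\frac{r_n}{\rho}\Big)^{k-1}.
\end{equation}
For $\delta=1$, the last term is of the known order $d/n$ when $\rho\asymp r_n$. It is smaller for every stronger signal.

\textbf{(b)} Suppose that the model can only be accessed by evaluating it and its derivatives, at most $e^{d/10}$ times. Then the minimax rate is (Theorem \ref{thm-query})
\begin{equation}\label{rateq}
\mathcal R_n^{\rm eval}=\frac1{\sqrt n}+\delta a+\delta\, r_n\Big(\frac{r_n}{\rho}\Big)^{k-1}.
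\end{equation}
A bounded number of evaluations attains it. The lower bound uses no hardness conjecture.

\textbf{(c)} When $r_n+a\ll\rho$ and the last two terms of either rate are $o(n^{-1/2})$, the corresponding estimator is asymptotically normal and yields valid confidence intervals (Theorem \ref{thm-clt}).

For $\rho\asymp1$, $a=0$ and $\delta=1$, the largest dimension that permits root-$n$ estimation is thus $n^{k/(k+1)}$ in (a) and $n^{(k-1)/k}$ in (b).

\subsection{Notations}
For vectors, $\|\cdot\|$ is the Euclidean norm. For linear and multilinear maps it is the operator norm. For $h\in\cH$, put $|h|_1=|h_0|+|h_1|$, which bounds both $|h|$ and $|\dot h|$. Let $\|h\|^2=\E|h|_1^2$ and $\|h\|_m^2=\Pm|h|_1^2$. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$, and $\Phi$ is the standard normal distribution function. We fix $k>1$ and $M\ge1$, and let $K=\lceil k\rceil-1$. Positive constants $c,C$ depend only on $(k,M)$ and may change between occurrences. All other quantities may depend on $n$.

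\subsection{Organization of the paper}
Section \ref{sec2} describes the estimator, and Section \ref{sec3} states the upper and lower bounds. Section \ref{sec4} applies them to three classes of models. Section \ref{sec5} discusses their limits. The theorems are proved in Section \ref{sec6} and the lemmas in the Appendix.

\section{Jackknifing the debiased estimator}\label{sec2}
We start from pilot estimates $\hat\theta$ and $\hat\alpha$ that are independent of the sample, and we treat them as fixed. The choice $\hat\alpha=0$ is allowed. The model itself may have been selected with the pilot data.

\subsection{Construction of the confidence interval}
For a map $\theta\mapsto T_\theta$ with values in a vector space, define
\begin{equation}\label{J}
\J T(\theta_1,\dots,\theta_K)=\sum_{\emptyset\ne A\subseteq\{1,\dots,K\}}\frac{(-1)^{K-|A|}|A|^K}{K!}\,T_{\bar\theta_A},
\qquad \bar\theta_A=\frac1{|A|}\sum_{\nu\in A}\theta_\nu .
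\end{equation}
For $K=2$ this is $2T_{(\theta_1+\theta_2)/2}-(T_{\theta_1}+T_{\theta_2})/2$, the half-sample jackknife of Quenouille \cite{Q49}.

Choose a block size $m$ and a radius $r$. Split the sample into blocks of size $m$. The first $B=1+K+\dots+K^K$ blocks are used for fitting, and the other $G=\lfloor n/m\rfloor-B\ge1$ for evaluation. Let $\phi=\nabla_\theta F_{\hat\theta}$, a vector of $d$ functions, and let $\Pi$ be the projection onto the ball of radius $r$ around $\hat\theta$.

\begin{enumerate}
\item[(i)] (Refitting) Compute $\widehat\Gamma=\Pm\phi\phi^T$ on the first block. An estimate of level $0$ is $\hat\theta$. To form an estimate of level $l\ge1$, take $K$ estimates $\theta_1,\dots,\theta_K$ of level $l-1$ built on disjoint sets of blocks, with average $\bar\theta$. On one new block compute
\begin{equation}\label{update}
\Pi\Big(\bar\theta+\widehat\Gamma^{-1}\,\Pm\big[\phi\,\{y-\J F(\theta_1,\dots,\theta_K)\}\big]\Big).
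\end{equation}
A generalized inverse is used if $\widehat\Gamma$ is singular.

\item[(ii)] (Debiasing) Take $K$ estimates of level $K$ built on disjoint sets of blocks, and let $\tilde F=\J F(\theta_1,\dots,\theta_K)$. On evaluation block $g$, compute the score $w$ of Section \ref{sec2-2} and
\[
\hat\beta_g=\Pm\big[\dot{\tilde F}+w\,(y-\tilde F)\big].
\]

\item[(iii)] Let $\hat\beta=G^{-1}\sum_g\hat\beta_g$. For $G\ge2$, report $\hat\beta\pm q\,\se$, where $q$ is the desired normal quantile and
$\se^2=\sum_g(\hat\beta_g-\hat\beta)^2/\{G(G-1)\}$.
\end{enumerate}

Step (i) is a Gauss--Newton iteration in which the current fit is replaced by a signed combination of independent fits. Its purpose is to reduce bias: each level removes one order, while the error stays of the same order.

\subsection{The correction scores}\label{sec2-2}
Write $D_j=D^jF_{\hat\theta}$, so that $D_1[t]=\phi^Tt$. Define $Q_t$ and the Taylor remainder $R_t$ by
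\begin{equation}\label{taylor}
F_{\hat\theta+t}=F_{\hat\theta}+\phi^Tt+Q_t+R_t,\qquad Q_t=\sum_{j=2}^K\frac{D_j[t,\dots,t]}{j!}.
\end{equation}
For a tolerance $\lam$, the \emph{tangent score} solves
\begin{equation}\label{score}
\min_{w\in\R^m}\ \Pm(w-\hat\alpha)^2\quad\text{subject to}\quad \max_i|w_i|\le2M,\quad \|\Psi_w(\phi)\|\le\lam .
\end{equation}
Here $\Psi_w$ acts on each coordinate of $\phi$. The tangent space of the model takes the place of the selected variables in \cite{Li}.

The \emph{full score} also balances the higher-order terms. For $l\ge1$, let $\mathcal N_l$ be a $2^{-l}$-net of the unit ball of $\R^d$, contained in the ball, with at most $(3\cdot2^l)^d$ points. Let $\mathcal N_0=\{0\}$, and define
\[
\mathcal D_l=\{R_{ru}-R_{ru'}:u\in\mathcal N_l,\ u'\in\mathcal N_{l-1}\}.
\]
Add to $\mathcal D_1$ all functions $D_j[u_1,\dots,u_j]$ with $2\le j\le K$ and $u_1,\dots,u_j\in\mathcal N_1$. The full score solves (\ref{score}) under the further constraints
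\begin{equation}\label{full}
|\Psi_w(h)|\le\lam\sqrt l\,\|h\|_m\qquad\text{for all }h\in\mathcal D_l,\ l\ge1 .
\end{equation}
The bound on $w$ gives $|\Psi_w(h)|\le3M\,\Pm|h|_1\le 3M\|h\|_m$. Hence only finitely many of these constraints matter, although their number is exponential in $d$. If a program is infeasible, we set $w=\hat\alpha$. Both programs are balancing problems of the kind used in \cite{AIW18,HW21,GYCF26,Gu26}. The new element is the collection of functions to be balanced.

\section{Theoretical properties}\label{sec3}
We work under five conditions. The first two concern the data.

\begin{condition}[Overlap]\label{c1}
$\Var(x\mid z)\ge1/M$ almost surely.
\end{condition}
This gives $|\alpha|\le2M$ and $\E\alpha^2\le M$. Nothing else is required of the law of $x$ given $z$.

\begin{condition}[Sub-Gaussian errors]\label{c2}
Given $(x,z)$, the error $\eps$ has variance at least $1/M$ and sub-Gaussian norm at most $M$. Also $\|\tau(z)\|_{\psi_2}\le M$.
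\end{condition}

The next two conditions hold on the open ball $\mathcal B$ of radius $\rho\in(0,1]$ around a point $\theta^*$.

\begin{condition}[Nondegeneracy]\label{c3}
For $\theta,\theta'\in\mathcal B$,
\[
\big\||F_\theta-F_{\theta'}|_1\big\|_{\psi_2}\le M\|\theta-\theta'\|,\qquad
\E(F_\theta-F_{\theta'})^2\ge\|\theta-\theta'\|^2/M .
\]
\end{condition}

\begin{condition}[Smoothness]\label{c4}
The map $\theta\mapsto F_\theta$ from $\mathcal B$ to $(\cH,\|\cdot\|)$ is $K$ times Fr\'echet differentiable, and its derivatives are known functions of $(x,z)$. For $\theta,\theta'\in\mathcal B$ and $1\le j\le K$,
\[
\|D^jF_\theta\|\le M\rho^{1-j},\qquad
\|D^KF_\theta-D^KF_{\theta'}\|\le M\rho^{1-k}\|\theta-\theta'\|^{k-K}.
\]
\end{condition}
Condition \ref{c4} involves only second moments of directional derivatives. These stay bounded in the examples of Section \ref{sec4}, where the pointwise operator norms grow with $d$. No smoothness in $z$ is assumed.

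\begin{condition}[Approximation and pilots]\label{c5}
The function $h^*=F-F_{\theta^*}$ satisfies $\|h^*\|\le a$ and $\||h^*|_1\|_{\psi_2}\le M$. For some $r_0\ge r_n+a$ and $\delta\in[0,1]$,
\[
\|\hat\theta-\theta^*\|\le Mr_0,\qquad |\hat\alpha|\le2M,\qquad \E(\hat\alpha-\alpha)^2\le M^2\delta^2 .
\]
\end{condition}

Fix large constants $C_0,C_1$ and a small constant $c_0$, all depending only on $(k,M)$. We use the tuning
\begin{equation}\label{tune}
r=C_0r_0\sqrt{n/m},\qquad \lam=C_1\sqrt{d/m},\qquad\text{and assume}\quad\kappa:=r/\rho\le c_0 .
\end{equation}
The procedure does not use $\delta$. Put $t^*=\theta^*-\hat\theta$ and $b=r\kappa^{k-1}$. Then
\begin{equation}\label{sizes}
\|t^*\|\le r/2,\qquad a+\sqrt{d/m}\le r/C_0,\qquad b\le r\le\kappa .
\end{equation}
Taylor's formula for $DF$ gives $\|DR_t\|\le M(\|t\|/\rho)^{k-1}$. Therefore
\begin{equation}\label{Rlip}
\|R_t-R_{t'}\|\le M\kappa^{k-1}\|t-t'\|\quad\text{and}\quad\|R_t\|\le Mb\qquad\text{for }\|t\|,\|t'\|\le r .
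\end{equation}
Finally, let $\eta=\delta$ for the tangent score and $\eta=\delta\wedge\sqrt{d/m}$ for the full score.

\subsection{Preliminary lemmas}
The first lemma is the classical polarization identity in affine form; see \cite{Ram89}. It shows that $\J$ turns a polynomial into a function that is affine in each argument. Independent unbiased inputs then give an unbiased output.

\begin{lemma}\label{lem-polar}
Let $T_t=T[t,\dots,t]$ for a symmetric $j$-linear map $T$, where $0\le j\le K$. Then
\[
\J T(t_1,\dots,t_K)=\binom Kj^{-1}\sum_{\nu_1<\dots<\nu_j}T[t_{\nu_1},\dots,t_{\nu_j}].
\]
In particular, the coefficients in (\ref{J}) sum to one.
\end{lemma}

The second lemma says that step (i) supplies such inputs, up to an error of order $b+a$.

\begin{lemma}[Structure of the refitted estimates]\label{lem-refit}
Assume Conditions \ref{c1}--\ref{c5} and (\ref{tune}). The $K$ estimates of level $K$ can be written as $\theta_\nu=\theta^*+\xi_\nu+e_\nu$, with $\xi_\nu,e_\nu$ determined by the fitting blocks, so that the following holds. There is an event $\Omega_0$ of the first block, and an event $\Omega_1\subseteq\Omega_0$ of the fitting blocks with $\P(\Omega_1^c)\le Ce^{-d}$, such that:
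\begin{enumerate}
\item[(a)] given the first block, on $\Omega_0$, the $\xi_\nu$ are independent and centered, with covariance matrices of operator norm at most $C/m$;
\item[(b)] on $\Omega_1$, $\|\xi_\nu\|\le r$ and $\|e_\nu\|\le C(b+a)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Imbalance of the scores]\label{lem-bal}
Assume Conditions \ref{c1}--\ref{c5} and (\ref{tune}). Let $\mathcal E_g$ be the event that $w_i=\alpha(x_i,z_i)$ is feasible for the chosen program on block $g$. Then $\P(\mathcal E_g^c)\le Ce^{-d}$. For nonrandom $h\in\cH$, $\|t\|\le r$ and $u_1,\dots,u_j\in\R^d$ with $1\le j\le K$, the score satisfies
\begin{align}
\E\,|\Psi_w(h)|\one_{\mathcal E_g}&\le C(\delta+m^{-1/2})\|h\|,\label{bal1}\\
\E\,|\Psi_w(R_t)|\one_{\mathcal E_g}&\le C(\eta+m^{-1/2})\,b,\label{bal2}\\
\E\,|\Psi_w(D_j[u_1,\dots,u_j])|\one_{\mathcal E_g}&\le C(\eta+m^{-1/2})\,\rho^{1-j}\|u_1\|\cdots\|u_j\|.\label{bal3}
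\end{align}
\end{lemma}

For an identifiable model, least squares provides the pilot $\hat\theta$. The following standard fact is included for completeness.

\begin{lemma}[A pilot estimate]\label{lem-pilot}
Assume Condition \ref{c2} and the bounds on $h^*$ in Condition \ref{c5}. Suppose that the inequalities of Condition \ref{c3} hold on a known set $\Theta\ni\theta^*$ of diameter at most $M$. Let $s=\sqrt{d/m}+a\le1$. Then least squares on $m$ observations, over a maximal $s$-separated subset of $\Theta$, has error at most $Cs$ with probability at least $1-Ce^{-d}$.
\end{lemma}

\subsection{How the bias is removed}\label{sec3-2}
For $\bu=(u_1,\dots,u_K)$, let
\[
V(\bu)=\J Q(t^*+u_1,\dots,t^*+u_K)-Q_{t^*}.
\]
By Lemma \ref{lem-polar}, $V$ is affine in each argument and $V(0)=0$. Change the arguments from $0$ to $u_\nu$ one at a time, and use $\|D_j\|r^{j-1}\le M\kappa$ for $j\ge2$. This gives
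\begin{equation}\label{Vtel}
V(\bu)=\sum_{\nu=1}^KV_\nu u_\nu,\qquad \|V_\nu\|\le C\kappa\prod_{\nu'<\nu}\big(1+\|u_{\nu'}\|/r\big),
\end{equation}
where the linear map $V_\nu:\R^d\to\cH$ depends only on $u_1,\dots,u_{\nu-1}$. In the same way, if all $\|u_\nu\|,\|u'_\nu\|\le2r$, then $V(\bu)-V(\bu')$ is a linear combination, with bounded coefficients, of at most $C$ terms
\begin{equation}\label{Vdiff}
D_j[u_\nu-u'_\nu,v_2,\dots,v_j],\qquad 2\le j\le K,\quad\|v_i\|\le3r .
\end{equation}
In particular $\|V(\bu)-V(\bu')\|\le C\kappa\max_\nu\|u_\nu-u'_\nu\|$.

Now let $\theta_\nu$ be the estimates of level $K$. Put $t_\nu=\theta_\nu-\hat\theta$ and $u_\nu=\xi_\nu+e_\nu$. With bars denoting averages over $\nu$, (\ref{taylor}) gives
\begin{equation}\label{decomp}
\tilde F-F=\underbrace{\phi^T\bar\xi+V(\bxi)}_{H_1}
+\underbrace{\phi^T\bar e+V(\bu)-V(\bxi)}_{H_2}
+\underbrace{\J R(t_1,\dots,t_K)-R_{t^*}}_{H_3}-h^* .
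\end{equation}
The term $H_1$ can have norm of order $\sqrt{d/m}$. It is centered, however, so it adds variance and no bias. The terms $H_2$ and $H_3$ are not centered, but their norms are only of order $b+a$. They are built from functions that the full score balances, and this gives the additional factor $\sqrt{d/m}$.

\subsection{Main theorems}

\begin{theorem}[The remaining bias]\label{thm-rem}
Assume Conditions \ref{c1}--\ref{c5} and (\ref{tune}). For either score and each evaluation block,
\[
\hat\beta_g-\beta=\Pm[\tau-\beta+w\eps]+\rem_g .
\]
There is an event $\Omega$ with $\P(\Omega^c)\le CGe^{-d}$ such that, for all $g$,
\begin{equation}\label{rembound}
\E\,|\rem_g|\one_\Omega\le C\Big(\eta\,r\kappa^{k-1}+\delta a+\frac{\kappa}{\sqrt m}\Big).
\end{equation}
\end{theorem}

For confidence intervals we let the number of blocks grow slowly. Only a vanishing fraction of the sample is then spent on fitting.

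\begin{theorem}[Asymptotic normality]\label{thm-clt}
Assume Conditions \ref{c1}--\ref{c5}, $d\to\infty$ and $\|\E\dot\phi\|\ge1/M$. Let $\eta_0=\delta$ for the tangent score and $\eta_0=\delta\wedge r_n$ for the full score. Suppose that
\[
\varepsilon_n:=\sqrt n\,\big\{\eta_0r_0(r_0/\rho)^{k-1}+\delta a\big\}+r_0/\rho\to0 .
\]
Choose $m$ so that $L=n/m$ satisfies $L\to\infty$, $L^{(k+1)/2}\varepsilon_n\to0$ and $Le^{-d}\to0$. Take $r$ and $\lam$ as in (\ref{tune}). Then
\[
\sup_{u\in\R}\big|\P(\hat\beta-\beta\le u\,\se)-\Phi(u)\big|\to0,\qquad \se=O_P(n^{-1/2}),
\]
uniformly over the models and laws satisfying the assumptions.

Let $v^*=\Var\,\tau(z)+\E[\alpha^2\eps^2]$. If $\delta\to0$, then $n\se^2=v^*+o_P(1)$. If $\hat\alpha=0$ and the errors are homoscedastic, then $n\se^2\le v^*+o_P(1)$.
\end{theorem}

The assumption on $\E\dot\phi$ says that the target depends on $\theta$ to first order. For a binary treatment, $v^*$ is the efficiency bound of the nonparametric model \cite{Hahn98}.

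We turn to optimality. For a given model and given pilots, let $\Xi$ be the set of laws of the form (\ref{model}) that satisfy Conditions \ref{c1}--\ref{c5} for some $\theta^*$, with $r_0=r_n+a$.

\begin{theorem}[Minimax rate]\label{thm-minimax}
Let $d\to\infty$, $\delta\in[0,1]$ and $C(r_n+a)\le\rho\le1$, with $C$ large enough.
\begin{enumerate}
\item[(a)] For every model and all pilots, the estimator with the full score and $m=\lfloor n/(B+1)\rfloor$ satisfies $\hat\beta-\beta=O_P(\mathcal R_n)$ uniformly over $\Xi$.
\item[(b)] Let $M$ exceed an absolute constant. For all large $n$, there exist a model and pilots such that every estimator $\check\beta$ satisfies
\[
\sup_{P\in\Xi}P\big(|\check\beta-\beta|\ge c\,\mathcal R_n\big)\ge1/3 .
\]
Moreover, every interval with coverage $0.95$ over $\Xi$ has length at least $c\,\mathcal R_n$ with probability at least $1/2$ under some law in $\Xi$.
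\end{enumerate}
\end{theorem}

The lower bound uses only partially linear models with a binary treatment. When $a=0$, the rate is the same for all $\delta\ge r_n$. Knowing the propensity to accuracy $r_n$ is thus worth no more than not knowing it at all.

\subsection{When the model can only be evaluated}
The full score inspects the model at exponentially many points. This cannot be avoided. Suppose that a procedure receives the data, the pilots and the constants in the conditions, but has only oracle access to the model. An \emph{evaluation} at $\theta$ returns $F_\theta$ and all its derivatives at $\theta$, as functions of $(x,z)$. The points may be chosen adaptively and at random, and other computation is unrestricted.

\begin{theorem}[Minimax rate with few evaluations]\label{thm-query}
Take the assumptions of Theorem \ref{thm-minimax}.
\begin{enumerate}
\item[(a)] The estimator with the tangent score and $m=\lfloor n/(B+1)\rfloor$ uses one Jacobian and at most $2^KB$ values of $F_\theta$. It satisfies $\hat\beta-\beta=O_P(\mathcal R_n^{\rm eval})$, uniformly over models, pilots and $\Xi$.
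\item[(b)] Let $M$ exceed an absolute constant and let $n$ be large. For every procedure $\check\beta$ making at most $e^{d/10}$ evaluations, there exist a model, pilots and $P\in\Xi$ with
$P(|\check\beta-\beta|\ge c\,\mathcal R_n^{\rm eval})\ge1/3$.
\end{enumerate}
\end{theorem}

Apart from the evaluations, the estimator in (a) needs only linear algebra and the convex program (\ref{score}).

\section{Examples}\label{sec4}
We take $\hat\alpha=0$ and $a=0$, and assume Conditions \ref{c1} and \ref{c2} and $\|\E\dot\phi\|\ge1/M$. In the first two examples we also assume that the smallest eigenvalue of $\E[\nabla F_{\theta^*}\nabla F_{\theta^*}^T]$ is bounded away from zero. By continuity of the derivative, this gives the second inequality of Condition \ref{c3} for a small constant $\rho$.

\subsection{Logistic regression and smooth networks}
Let $x\in\{0,1\}$, let $z$ be a vector with bounded sub-Gaussian norm, and put $v=(1,x,z^T)^T$. Consider
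\[
F_\theta=\Lambda(\theta_0,\theta_1^Tv,\dots,\theta_J^Tv),
\]
where $J$ and the dimension of $\theta_0$ are fixed. Suppose that $\Lambda$ has bounded derivatives of every positive order over the range of $\theta_0$. This covers logistic regression, probit regression, and sigmoid networks with a fixed number of units and bounded weights.

A directional derivative of order $j$ is bounded by a constant times a product of $j$ sub-Gaussian variables. Hence the first inequality of Condition \ref{c3} holds, and by H\"older's inequality Condition \ref{c4} holds for every $k$. If $r_0^2\lesssim n^{-\varepsilon}$, take $k>1/\varepsilon$. Theorem \ref{thm-clt} then applies with the tangent score. In particular, with $r_0\asymp r_n$, the average treatment effect has root-$n$ confidence intervals for $d\le n^{1-\varepsilon}$, whatever the propensity.

The same holds for a sparse parameter in $\R^p$ when the pilot selects $d$ coordinates that include the support and $r_0\asymp\sqrt{d\log p/n}$. The requirement is then $d\log p\le n^{1-\varepsilon}$. This is a nonlinear counterpart of the case of strong signals in \cite{Li}.

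\subsection{ReLU networks}
Let $F_\theta=\theta_0x+\sum_{j\le J}\pm(\theta_j^Tz)_+$, with $J$ and the signs fixed, $\|\theta_j\|\asymp1$ for $j\ge1$, and $z$ standard Gaussian. The signs of $v^Tz$ and $v'^Tz$ differ with probability $\angle(v,v')/\pi$. This event depends only on the direction of the projection of $z$ onto the span of $v,v'$. Given that direction, $(u^Tz)^2$ has mean at most $2\|u\|^2$. Therefore
\[
\E\big[(u^Tz)^2(\one\{v^Tz>0\}-\one\{v'^Tz>0\})^2\big]\le C\|u\|^2\|v-v'\|\qquad\text{for }\|v\|,\|v'\|\asymp1,
\]
and Condition \ref{c4} holds with $k=3/2$. With $r_0\asymp r_n$, the full score gives valid intervals for $d\ll n^{3/5}$.

\subsection{Low-rank nuisance matrices}
Let $F=\beta x+\langle W,z\rangle$, where $W$ is a $p\times p$ matrix of rank $s$ with smallest nonzero singular value $\sigma\le1$. Suppose that $z$, viewed as a vector, has bounded sub-Gaussian norm and a second moment matrix bounded below. Suppose also that a pilot of rank $s$ has Frobenius error $O(r_0)$, with $r_0\ll\sigma$, and that the pilot for $\beta$ is as accurate.

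In the singular bases of the pilot, nearby matrices of rank $s$ are parametrized by the blocks $W_{11},W_{12},W_{21}$, with $W_{22}=W_{21}W_{11}^{-1}W_{12}$. Here $d=s(2p-s)+1$. On a ball of radius $\rho=\sigma/4$ we have $\|W_{11}^{-1}\|\le2/\sigma$ and $\|W_{12}\|,\|W_{21}\|\le\sigma$. The $j$th derivative of the parametrization thus has norm $O(\sigma^{1-j})$, and Conditions \ref{c3} and \ref{c4} hold for every $k$. By Theorem \ref{thm-clt}, any polynomial margin $\sigma\ge n^\varepsilon r_0$ suffices for root-$n$ inference.

\section{Discussion}\label{sec5}
For a smooth nondegenerate model, the outcome error $r_n$ in the product rate can be replaced by $r_n(r_n/\rho)^{k-1}$, using a bounded number of refits. The propensity error $\delta$ can be replaced by $\delta\wedge r_n$, and this requires exponentially many evaluations in the worst case.

The results have several limits. The lower bounds concern the least favorable model of a given smoothness, so a particular model may allow more. We do not claim that $3/5$ is the right exponent for ReLU networks. Nondegeneracy excludes overparametrized networks. Weak components outside the chosen model enter only through $a$, so we do not recover the bound of \cite{Li} in terms of the number of weak coefficients. Finally, the number of fitting blocks and the constants grow quickly with $k$, and we have not studied the procedure numerically.

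\section{Proofs of main theorems}\label{sec6}

\subsection{Proof of Theorem \ref{thm-rem}}
\begin{proof}
By (\ref{basic}), $\rem_g=-\Psi_w(\tilde F-F)$. Let $\Omega=\Omega_1\cap\bigcap_g\mathcal E_g$. The score on block $g$ depends only on the treatments and covariates in that block, so $\Psi_w$ is independent of the fitting blocks. We bound the terms of (\ref{decomp}).

\emph{The terms $H_2$, $H_3$ and $h^*$.} Condition on the fitting blocks, on $\Omega_1$. The projection in (\ref{update}) ensures that $\|t_\nu\|\le r$ and $\|u_\nu\|\le2r$. By (\ref{Vdiff}) and Lemma \ref{lem-refit}(b), $H_2$ is a bounded combination of terms $D_j[e_\nu,v_2,\dots,v_j]$, with $1\le j\le K$, $\|e_\nu\|\le C(b+a)$ and $\|v_i\|\le3r\le\rho$. By (\ref{J}), $H_3$ is a bounded combination of functions $R_t$ with $\|t\|\le r$. Lemma \ref{lem-bal} gives
\[
\E\,|\Psi_w(H_2+H_3-h^*)|\one_\Omega\le C(\eta+m^{-1/2})(b+a)+C(\delta+m^{-1/2})a .
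\]
Since $\eta\le\delta$ and $a+b\le2\kappa$, this is at most the right side of (\ref{rembound}).

\emph{The term $H_1$.} Condition on the first block, on $\Omega_0$. By (\ref{Vtel}) at $\bu=\bxi$,
\[
\Psi_w(H_1)=\sum_\nu\big\{K^{-1}\Psi_w(\phi)^T\xi_\nu+\Psi_w(V_\nu\xi_\nu)\big\}.
\]
The $\nu$th summand is linear in $\xi_\nu$, which is independent of block $g$ and of $V_\nu$. On $\mathcal E_g$ we have $\|\Psi_w(\phi)\|\le\lam$. Integrating first over $\xi_\nu$ and using Lemma \ref{lem-refit}(a), we get
\begin{equation}\label{H1}
\E\,|\Psi_w(H_1)|\one_{\mathcal E_g}\le\frac C{\sqrt m}\Big(\lam+\sum_\nu\E\sup_{\|v\|\le1}\Pm|V_\nu v|_1\Big).
\end{equation}

Let $Z$ be a random vector in $\R^d$ with $\E(v^TZ)^2\le\sigma^2$ for $\|v\|\le1$. With independent random signs $s_i$, symmetrization and contraction give
\[
\E\sup_{\|v\|\le1}\Pm|v^TZ|\le\sigma+2\,\E\Big\|\frac1m\sum_is_iZ_i\Big\|\le\sigma\big(1+2\sqrt{d/m}\big)\le3\sigma .
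\]
Given $V_\nu$, write $V_\nu v=v^TZ^{(0)}(z)+x\,v^TZ^{(1)}(z)$ and apply this bound to $Z^{(0)}$ and $Z^{(1)}$ with $\sigma=\|V_\nu\|$. The $\xi_\nu$ are independent and $\E\|\xi_\nu\|^2\le Cd/m\le Cr^2$, so (\ref{Vtel}) gives $\E\|V_\nu\|\le C\kappa$. Since $\lam\le C\kappa$, the right side of (\ref{H1}) is at most $C\kappa/\sqrt m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-clt}}
\begin{proof}
It suffices to argue along an arbitrary sequence of models and laws. We have $\kappa=C_0\sqrt L\,r_0/\rho\to0$, so (\ref{tune}) holds for large $n$, and $\lam\to0$. Also $G\to\infty$, $mG/n\to1$ and $\P(\Omega)\to1$. Multiplied by $\sqrt n$, the right side of (\ref{rembound}) is at most $CL^{(k+1)/2}\varepsilon_n$. Hence
\begin{equation}\label{remsum}
\sqrt{m/G}\,\sum_g|\rem_g|=o_P(1).
\end{equation}

Let $S_g=\sqrt m\,\Pm[\tau-\beta+w\eps]$ on block $g$. The scores are bounded and depend only on the treatments and covariates of their block. The $S_g$ are therefore independent and identically distributed, centered, and have bounded fourth moments. Their variance is
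\[
v_n=\Var\,\tau(z)+\E\,\Pm\big[w^2\,\Var(\eps\mid x,z)\big].
\]
To bound it below, let $u$ be the unit vector in the direction of $\E\dot\phi$. Then
\[
\Pm[w\,u^T\phi]=\Pm[u^T\dot\phi]+u^T\Psi_w(\phi)\ge1/M-o_P(1),\qquad \Pm(u^T\phi)^2\le C+o_P(1).
\]
By the Cauchy--Schwarz inequality, $\Pm w^2\ge c$ with probability tending to one. Thus $v_n\ge c$ for large $n$.

Lyapunov's theorem shows that $(Gv_n)^{-1/2}\sum_gS_g$ is asymptotically standard normal. By Chebyshev's inequality, the sample variance of the $S_g$ is $v_n+o_P(1)$. Now replace $S_g$ by $\sqrt m(\hat\beta_g-\beta)=S_g+\sqrt m\,\rem_g$. By (\ref{remsum}), this changes both $G^{-1/2}\sum_gS_g$ and the sample standard deviation by $o_P(1)$. The normal limit follows, together with $n\se^2=v_n+o_P(1)$.

On $\mathcal E_g$, the score is the projection of $\hat\alpha$ onto a convex set containing $\alpha$. So $\Pm(w-\alpha)^2\le\Pm(\hat\alpha-\alpha)^2$, and $v_n=v^*+o(1)$ if $\delta\to0$. If $\hat\alpha=0$, then $\Pm w^2\le\Pm\alpha^2$ on $\mathcal E_g$, which gives the last claim.
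\end{proof}

\subsection{Proof of Theorem \ref{thm-minimax}}\label{pf-minimax}
\begin{proof}
(a) Here $m\asymp n$, $G$ is bounded and $r\asymp r_n+a$. The leading term in Theorem \ref{thm-rem} has variance $O(1/n)$. If $a\le r_n$, then $b\asymp r_n(r_n/\rho)^{k-1}$. If $a>r_n$, then $\eta b\le\delta r\le C\delta a$. In both cases (\ref{rembound}) is $O(\mathcal R_n)$.

(b) For each of the three terms of $\mathcal R_n$ we construct two priors on $\Xi$ with the following properties. Each fixes the value of $\beta$, the two values differ by at least $c$ times that term, and the two laws of the sample are within $1/4$ in total variation. By Le Cam's two-point argument, any estimator then errs by half the difference with probability at least $3/8$ under one prior. An interval with coverage $0.95$ contains both values with probability at least $0.65$. It remains to choose the construction for the largest term.

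\emph{Step 1: the laws.} Let $d'=d-1$ and $z=(z',z'')$, where $z'\sim N(0,I_{d'})$ and $z''$ is independent and uniform on $[0,1]$. Let $\psi_1,\psi_2,\dots$ be the binary digits of $z''$, coded as independent signs. Write $\theta=(\theta_1,\vartheta)$ with $\vartheta\in\R^{d'}$, and let
\[
F^0_\theta=\theta_1x+\vartheta^Tz',\qquad\hat\theta=0,\qquad\hat\alpha=x .
\]
Fix $\gamma,\Delta\in[0,1/2]$ with $\gamma\le\delta$. Let $y=\vartheta^Tz'+v+\eps'$, where $\eps'\sim N(0,1)$ is independent of $(x,v,z)$. Given $z$, the pair $(x,v)\in\{-1,1\}^2$ has probability
\[
\tfrac14(1+\gamma\psi_Jx)(1+\Delta\psi_Jv)\quad\text{under }P_{\vartheta,J},\qquad
\tfrac14(1+\gamma\Delta xv)\quad\text{under }P^0_\vartheta .
\]
The regression functions and targets are
\begin{equation}\label{laws}
P_{\vartheta,J}:\ F=\vartheta^Tz'+\Delta\psi_J,\ \ \beta=0;\qquad
P^0_\vartheta:\ F=\gamma\Delta x+\vartheta^Tz',\ \ \beta=\gamma\Delta .
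\end{equation}
Conditions \ref{c1} and \ref{c2} hold under both laws. Under $P^0_\vartheta$ we have $\alpha=x$. Under $P_{\vartheta,J}$ we have $\alpha=(x-\gamma\psi_J)/(1-\gamma^2)$, so $|\alpha-\hat\alpha|\le2\gamma\le2\delta$.

We may reveal $v$, since this only increases total variation. The likelihood ratio of $n$ observations from $P_{\vartheta,J}$ to $n$ observations from $P^0_\vartheta$ is then
\[
L_J=\prod_{i=1}^n\{1+\psi_J(z_i)\omega_i\},\qquad \omega_i=\frac{\gamma x_i+\Delta v_i}{1+\gamma\Delta x_iv_i}.
\]
Under $P^0_\vartheta$, given all $(x_i,v_i,y_i,z'_i)$, the $L_J$ are independent with mean one. Moreover,
\begin{equation}\label{L2}
\E L_J^2=(1+\E\omega_1^2)^n\le\{1+\tfrac43(\gamma^2+\Delta^2)\}^n\le2^n .
\end{equation}
The average of $L_1,\dots,L_{4^n}$ therefore has variance at most $2^{-n}$. For every $\vartheta$, it follows that
\begin{equation}\label{TV1}
\mathrm{TV}\Big(4^{-n}\sum_{J\le4^n}P_{\vartheta,J}^{\otimes n},\ (P^0_\vartheta)^{\otimes n}\Big)\le2^{-n/2}.
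\end{equation}

\emph{Step 2: the first two terms.} These bounds are of a known type \cite{BKW23,JS24}, and both use the linear model $F^0$. For $n^{-1/2}$, let $x$ be a uniform sign independent of $z$, and let $y=\beta x+\eps'$ with $\beta\in\{0,(4n)^{-1/2}\}$. Pinsker's inequality bounds the total variation by $1/4$. For $\delta a$, take $\vartheta=0$, $\gamma=\delta/2$ and $\Delta=a$. Then $P_{0,J}\in\Xi$ with $h^*=a\psi_J$, and (\ref{laws}) and (\ref{TV1}) give the claim.

\emph{Step 3: a curved model.} We place small bumps on a packing of the parameter space, as in \cite{Nem00,KZ21}. Here each bump points in its own direction $\psi_J$, and the propensity is tilted in the same direction.

Let $s^2=d'/(200n)$, so that $s\asymp r_n$ and $s\le\rho\wedge\frac12$. Let $\mu$ be uniform on $\{\pm s/\sqrt{d'}\}^{d'}$. Two points of this cube are within distance $s$ only if they differ in at most $d'/4$ coordinates. By Hoeffding's inequality, a ball of radius $s$ around a point of the cube has mass at most $e^{-d'/8}$. Hence also
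\begin{equation}\label{ball}
\mu\{\vartheta:\|\vartheta-t\|\le s/2\}\le e^{-d'/8}\qquad\text{for every }t\in\R^{d'}.
\end{equation}
Let $\chi(t)=\chi_0(\|t\|^2)$, where $\chi_0$ is a fixed smooth function with $\chi_0(0)=1$ that vanishes on $[1/4,\infty)$. The derivatives of $\chi$ have operator norms bounded independently of $d$. Let $N=\lceil e^{d'/20}\rceil$. For points $\vartheta_1,\dots,\vartheta_N$ of the cube at mutual distances greater than $s$, define
\begin{equation}\label{bump}
F_\theta=F^0_\theta+\Delta\sum_{J\le N}\chi\Big(\frac{\vartheta-\vartheta_J}s\Big)\psi_J,\qquad \Delta=c_1s\,(s/\rho)^{k-1},
\end{equation}
where $c_1\le1$ is a small constant depending on $k$.

The bumps have disjoint supports. The added term thus has $j$th derivative bounded by $C\Delta s^{-j}$ for $j\le K+1$, uniformly in $z$. For $j\le K$ this is at most $Cc_1\rho^{1-j}$. An increment of its $K$th derivative over a distance $u$ is at most
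\[
C\Delta s^{-K}\min(1,u/s)\le Cc_1\rho^{1-k}u^{k-K}.
\]
This verifies Condition \ref{c4} and the first inequality of Condition \ref{c3}. Since $z'$ is independent of $(x,z'')$ and $\Var(x\mid z)\ge3/4$, we also have $\E(F_\theta-F_{\theta'})^2\ge\frac34\|\theta-\theta'\|^2$.

Take $\gamma=\delta\wedge s$. By (\ref{laws}), $P_{\vartheta_J,J}$ belongs to $\Xi$ with $\theta^*=(0,\vartheta_J)$. The law $P^0_\vartheta$ belongs to $\Xi$ with $\theta^*=(\gamma\Delta,\vartheta)$ whenever $\vartheta$ is a point of the cube outside the bumps. In both cases $h^*=0$ and $\|\theta^*\|\le2s\le r_n$. The values of $\beta$ differ by
\[
\gamma\Delta\asymp(\delta\wedge r_n)\,r_n(r_n/\rho)^{k-1}.
\]

\emph{Step 4: the choice of centers.} We use the soft covering argument of information theory \cite{Wyner75}. Draw $\vartheta_1,\dots,\vartheta_N$ independently from $\mu$. Let $\ell(\vartheta)$ be the likelihood ratio of $(P^0_\vartheta)^{\otimes n}$ to $(P^0_0)^{\otimes n}$. It depends only on the pairs $(z'_i,y_i-v_i)$. For $\|\vartheta\|=s$, its second moment under $P^0_0$ is
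\begin{equation}\label{ell2}
\E\,\ell(\vartheta)^2=\big\{\E\,e^{(\vartheta^Tz')^2}\big\}^n=(1-2s^2)^{-n/2}\le e^{2ns^2}.
\end{equation}
The density of $P_{\vartheta_J,J}^{\otimes n}$ with respect to $(P^0_0)^{\otimes n}$ is $\ell(\vartheta_J)L_J$. Given all $(x_i,v_i,y_i,z'_i)$, these $N$ variables are independent with common mean $\int\ell\,d\mu$. Under $P^0_0$, the factors $\ell(\vartheta_J)$ and $L_J$ are independent. Since $\gamma,\Delta\le s$, (\ref{L2}) and (\ref{ell2}) give
\[
\E\Big(\frac1N\sum_J\ell(\vartheta_J)L_J-\int\ell\,d\mu\Big)^2\le\frac{e^{5ns^2}}N\le e^{-d'/40}.
\]
The centers fail to be at mutual distances greater than $s$ with probability at most $N^2e^{-d'/8}\to0$. By Markov's inequality, there are therefore separated centers for which
\[
\mathrm{TV}\Big(\frac1N\sum_JP_{\vartheta_J,J}^{\otimes n},\ \int(P^0_\vartheta)^{\otimes n}d\mu(\vartheta)\Big)\to0 .
\]
By (\ref{ball}), the bumps have total mass at most $Ne^{-d'/8}\to0$. Conditioning $\mu$ on their complement changes the second mixture by $o(1)$. This gives the two priors for the third term.
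\end{proof}

\subsection{Proof of Theorem \ref{thm-query}}
\begin{proof}
(a) The procedure applies $\J$ exactly $B$ times, and each application uses fewer than $2^K$ values of the model. The rate follows as in Theorem \ref{thm-minimax}(a), with $\eta=\delta$.

(b) The first two terms of $\mathcal R_n^{\rm eval}$ are covered by Step 2 of Section \ref{pf-minimax}. For the third, keep $s,\mu,\chi,\Delta$ from Step 3, and take $\gamma=\delta/2$. Draw $\vartheta^\circ\sim\mu$ and consider two experiments.
\begin{enumerate}
\item[I.] The model is $F^0$ and the data come from $P^0_{\vartheta^\circ}$. Then $\beta=\delta\Delta/2$.
\item[II.] An index $J$ is drawn uniformly from $\{1,\dots,4^n\}$. The model is $F^0_\theta+\Delta\chi((\vartheta-\vartheta^\circ)/s)\psi_J$ and the data come from $P_{\vartheta^\circ,J}$. Then $\beta=0$.
\end{enumerate}
As in Step 3, each law belongs to the set $\Xi$ of its model. By (\ref{TV1}), the joint laws of $\vartheta^\circ$ and the data in I and II are within $2^{-n/2}$ in total variation.

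In both experiments, let $\check\beta^0$ be the output of the procedure when its evaluations are answered by $F^0$. Let $E$ be the event that this run evaluates a point with $\|\vartheta-\vartheta^\circ\|\le s/2$. If the data came from $P^0_0$, independently of $\vartheta^\circ$, then (\ref{ball}) would bound the probability of $E$ by $e^{d/10-d'/8}$. The Cauchy--Schwarz inequality and (\ref{ell2}) thus give
\[
\P_{\rm I}(E)^2\le e^{2ns^2}e^{d/10-d'/8}=e^{d'/100+d/10-d'/8}\to0 .
\]
The event $E$ depends only on $\vartheta^\circ$, the data and the random seed. Hence $\P_{\rm II}(E)\to0$ as well.

Outside $E$, the model of II answers every evaluation as $F^0$ does, so $\check\beta=\check\beta^0$. The laws of $\check\beta$ in the two experiments are therefore within $o(1)$ in total variation. The values of $\beta$ differ by $\delta\Delta/2\asymp\delta r_n(r_n/\rho)^{k-1}$, and the two-point argument completes the proof.
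\end{proof}

\appendix
\section{Proofs of the lemmas in Section \ref{sec3}}

\subsection{Two technical facts}
Both facts follow from Bernstein's inequality and a net of the sphere \cite[Chapters 2 and 4]{Ver18}. Let $d\le m$, and let $Z$ be a random vector in $\R^d$. If $v^TZ$ has bounded sub-exponential norm, uniformly over unit vectors $v$, then
\begin{equation}\label{conc1}
\P\big(\|(\Pm-\E)Z\|>C\sqrt{d/m}\big)\le2e^{-d}.
\end{equation}
If $v^TZ$ has uniformly bounded sub-Gaussian norm, then
\begin{equation}\label{conc2}
\P\big(\|(\Pm-\E)ZZ^T\|>C\sqrt{d/m}\big)\le2e^{-d}.
\end{equation}
We apply these to $\phi$. Passing to the limit in difference quotients, Condition \ref{c3} and Fatou's lemma give $\||v^T\phi|_1\|_{\psi_2}\le M\|v\|$ and $\Gamma:=\E\phi\phi^T\succeq I_d/M$.

\subsection{Proof of Lemma \ref{lem-polar}}
\begin{proof}
Let $S$ be a symmetric $K$-linear map, and write $v_A=\sum_{\nu\in A}v_\nu$. Then
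\[
K!\,S[v_1,\dots,v_K]=\sum_{A\ne\emptyset}(-1)^{K-|A|}S[v_A,\dots,v_A].
\]
Indeed, after expanding the right side, inclusion--exclusion cancels every term that omits an index. Apply this on $\R^{1+d}$ to
\[
S[(s_1,t_1),\dots,(s_K,t_K)]=\binom Kj^{-1}\sum_{\nu_1<\dots<\nu_j}T[t_{\nu_1},\dots,t_{\nu_j}]\prod_{\nu\notin\{\nu_1,\dots,\nu_j\}}s_\nu ,
\]
with $v_\nu=(1,t_\nu)$. Since $v_A=|A|(1,\bar t_A)$, we have $S[v_A,\dots,v_A]=|A|^KT_{\bar t_A}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem-refit}}
\begin{proof}
In this proof the constants $C$ do not depend on $C_0$ or $c_0$. Let $\Omega_0$ be the event $\|\widehat\Gamma-\Gamma\|\le C\sqrt{d/m}$ from (\ref{conc2}). We condition on the first block, on $\Omega_0$. By (\ref{sizes}),
\[
\|\widehat\Gamma^{-1}\|\le2M,\qquad\|I_d-\widehat\Gamma^{-1}\Gamma\|\le C\kappa .
\]
The linear map $\mathcal Lh=\widehat\Gamma^{-1}\E[\phi h]$ from $\cH$ to $\R^d$ has norm at most $C$.

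Consider one update (\ref{update}), with inputs $\theta_\nu=\hat\theta+t_\nu=\theta^*+u_\nu$. The inputs always satisfy $\|t_\nu\|\le r$ and $\|u_\nu\|\le2r$. Let $\theta^+$ be the value before projection. By (\ref{taylor}) and Lemma \ref{lem-polar},
\begin{equation}\label{rec}
\theta^+-\theta^*=U(\bu)+\zeta+\mathcal L\big\{h^*+R_{t^*}-\J R(t_1,\dots,t_K)\big\},
\end{equation}
where
\[
U(\bu)=(I_d-\widehat\Gamma^{-1}\Gamma)\bar u-\mathcal LV(\bu),\qquad
\zeta=\widehat\Gamma^{-1}(\Pm-\E)\big[\phi\{y-\J F(\theta_1,\dots,\theta_K)\}\big].
\]
The expectation in $\zeta$ is taken with the inputs fixed. By (\ref{Rlip}), the last term of (\ref{rec}) has norm at most $C(a+b)$. By (\ref{Vdiff}), $U(0)=0$ and
\begin{equation}\label{Ulip}
\|U(\bu)-U(\bu')\|\le C\kappa\max_\nu\|u_\nu-u'_\nu\|\qquad\text{if all }\|u_\nu\|,\|u'_\nu\|\le2r .
\end{equation}

The residual $y-\J F$ equals $\eps+h^*$ plus a bounded combination of the differences $F_{\theta^*}-F_{\bar\theta_A}$. It therefore has bounded sub-Gaussian norm given the blocks used for the inputs. Given those blocks, $\zeta$ is centered and has covariance of norm at most $C/m$. By (\ref{conc1}), $\|\zeta\|\le C\sqrt{d/m}$ with probability at least $1-2e^{-d}$. Let $\Omega_1$ be the part of $\Omega_0$ on which this bound holds at all $B-1$ updates.

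We attach a vector $\xi$ to each estimate. At level $0$ put $\xi=0$. If the inputs of an update carry $\bxi=(\xi_1,\dots,\xi_K)$, its output carries
\[
\xi^+=U(\bxi)+\zeta .
\]
Define $e$ as the estimate minus $\theta^*+\xi$.

(a) Estimates built on disjoint sets of blocks carry independent vectors $\xi$. We prove the moment bounds by induction on the level. By (\ref{Vtel}),
\[
U(\bxi)=\sum_\nu U_\nu\xi_\nu,\qquad U_\nu=K^{-1}(I_d-\widehat\Gamma^{-1}\Gamma)-\mathcal LV_\nu ,
\]
and the matrix $U_\nu$ is independent of $\xi_\nu$. The induction hypothesis gives $\E\|\xi_\nu\|^2\le Cd/m\le Cr^2$, so $\E\|U_\nu\|^2\le C$ by independence. Thus $U_\nu\xi_\nu$ is centered, and for a unit vector $v$,
\[
\E(v^TU_\nu\xi_\nu)^2\le(C/m)\,\E\|U_\nu^Tv\|^2\le C/m .
\]
Adding $\zeta$ completes the induction. There are only $K$ levels, so the constants stay bounded.

(b) Work on $\Omega_1$. By (\ref{rec}), (\ref{Ulip}) and (\ref{sizes}),
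\[
\|\theta^+-\theta^*\|\le C\big(\kappa+\kappa^{k-1}+1/C_0\big)\,r\le r/2
\]
for large $C_0$ and small $c_0$. Since $\|t^*\|\le r/2$, the projection $\Pi$ is never active. By induction, we also have $\|\xi^+\|\le C(\kappa+1/C_0)r\le r$. Subtracting the definition of $\xi^+$ from (\ref{rec}) and using (\ref{Ulip}), we obtain
\[
\|e^+\|\le C\kappa\max_\nu\|e_\nu\|+C(a+b).
\]
At level $0$, $\|e\|=\|t^*\|\le r$. At level $K$, therefore, $\|e\|\le C(r\kappa^K+a+b)$. This is at most $C(a+b)$, because $K\ge k-1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem-bal}}
\begin{proof}
We first check feasibility of $\alpha$. It is bounded by $2M$. The vector $\alpha\phi-\dot\phi$ is centered and sub-Gaussian, so (\ref{conc1}) gives $\|\Psi_\alpha(\phi)\|\le\lam$ with probability at least $1-2e^{-d}$. Given the covariates $z_i$, the summands of $\Psi_\alpha(h)$ are independent, centered and bounded by $3M|h|_1(z_i)$. Hoeffding's inequality gives
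\[
\P\big(|\Psi_\alpha(h)|>\lam\sqrt l\,\|h\|_m\big)\le2\exp\{-C_1^2dl/(18M^2)\}.
\]
Since $\log|\mathcal D_l|\le Cdl$, a union bound shows that $\P(\mathcal E_g^c)\le Ce^{-d}$ for large $C_1$.

On $\mathcal E_g$, the score is the projection of $\hat\alpha$ onto a closed convex set containing $\alpha$. Hence $\Pm(w-\alpha)^2\le\Pm(\hat\alpha-\alpha)^2$, and
\[
|\Psi_w(h)|\le|\Psi_\alpha(h)|+\{\Pm(\hat\alpha-\alpha)^2\}^{1/2}\|h\|_m .
\]
The two terms have expectations at most $3M\|h\|/\sqrt m$ and $M\delta\|h\|$. This proves (\ref{bal1}). Together with (\ref{Rlip}) and Condition \ref{c4}, it also proves (\ref{bal2}) and (\ref{bal3}) with $\delta$ in place of $\eta$. It remains to prove them with $\lam$ in place of $\eta$ for the full score.

For (\ref{bal2}), let $u_l$ be a point of $\mathcal N_l$ nearest to $t/r$, and put $h_l=R_{ru_l}-R_{ru_{l-1}}\in\mathcal D_l$. By (\ref{Rlip}), $\|h_l\|\le3Mb\,2^{-l}$ and $R_t=\sum_{l\ge1}h_l$ in $\cH$. Since $\E|\Psi_w(h)|\le3M\|h\|$, we may apply $\Psi_w$ term by term. Using (\ref{full}) and $\E\|h_l\|_m\le\|h_l\|$, we get
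\[
\E\,|\Psi_w(R_t)|\one_{\mathcal E_g}\le3Mb\lam\sum_{l\ge1}\sqrt l\,2^{-l}\le C\lam b .
\]

For $j=1$, (\ref{bal3}) follows from the constraint in (\ref{score}). For $j\ge2$, every vector in the unit ball can be written as $\sum_{i\ge0}2^{-i}v_i$ with $v_i\in\mathcal N_1$. Expand each argument of $D_j$ in this way and apply (\ref{full}) with $l=1$. For unit arguments, this bounds the left side of (\ref{bal3}) by $2^j\lam M\rho^{1-j}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem-pilot}}
\begin{proof}
For $\theta\in\Theta$, let $u=\|\theta-\theta^*\|\le M$ and $h=F_\theta-F_{\theta^*}$. The empirical loss at $\theta$ exceeds that at $\theta^*$ by $\Pm[h^2-2(\eps+h^*)h]$. The summands have sub-exponential norm at most $Cu$. Their mean lies between $u^2/M-Cau$ and $C(u^2+au)$.

Some point of the separated set has $u\le s$. By Bernstein's inequality, its excess loss is at most $Cs^2$ with probability at least $1-2e^{-d}$. If $u\ge2^{l_0}s$ for a large constant $l_0$, the excess loss is at least $u^2/(2M)$ with probability at least $1-2e^{-cmu^2}$. The separated set has at most $(2^{l+2}+1)^d$ points with $2^ls\le u<2^{l+1}s$, and $ms^2\ge d$. The total failure probability over these points is at most
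\[
2\sum_{l\ge l_0}\exp(Cdl-cd4^l)\le Ce^{-d}.
\]
For $l_0$ large enough, none of them can be the minimizer. Hence the error is at most $2^{l_0}s$.
\end{proof}

\end{document}
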